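# Unsplittable Shortest Path Routing Has a Near-Linear Congestion Gap in Undirected Networks with Uniform Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsplittable shortest path routing (USPR) sends every commodity along a path that is uniquely shortest for one common choice of link lengths. We determine, up to a subpolynomial factor, how much congestion this restriction can cost in a simple undirected network with $n$ nodes and uniform capacities.

We give a randomized polynomial time algorithm that finds a USPR in such a network with congestion at most $n\cdot 2^{O(\sqrt{\log n\log\log n})}=n^{1+o(1)}$ times that of an optimal fractional multicommodity flow. A factor of $\Omega(n)$ is unavoidable. The best earlier bound known to us comes from spanning trees and is of order $n^{3/2}$ in dense graphs. If the capacities differ by a factor of at most $\rho$, our bound is $\rho\,n^{1+o(1)}$, and it is tight up to $n^{o(1)}$ for $\rho=O(n)$.

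For digraphs with uniform capacities, arc set $A$ and maximum degree $\Delta$, we obtain a deterministic $O(\sqrt{|A|\Delta})$-approximation. Both algorithms use a local search whose local optima are systems of unique shortest paths. We also observe that undirected capacitated USPR network design has a polylogarithmic approximation.

**Keywords:** Shortest Path Routing, Congestion, Vertex Connectivity, Approximation

**Mathematical Subject Classification:** 68W25, 90C27, 05C40, 90B18

## 1 Introduction

The operator of an OSPF or IS-IS network steers traffic by assigning a length to each link. If traffic may not be split, these lengths must single out one shortest path for every commodity. Routes then cannot be planned independently. For example, two routes that pass from a node $u$ to a node $v$ must agree in between. Rounding a fractional flow commodity by commodity does not respect such conditions.

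Bley [4] began the study of approximation algorithms for the resulting congestion problem, Min-Con-USPR. On a digraph with $n$ nodes, arc set $A$ and commodity set $K$, he obtained the ratio $\min\{|A|,|K|\}$, proved that the ratio $n^{1-\epsilon}$ is NP-hard to achieve, and asked whether his upper bound can be improved. He also found instances where the best USPR is worse than a fractional routing by a factor of $\Omega(n^2)$. Both lower bounds use capacities whose ratio grows almost linearly with $n$. They leave open how much is lost when all links are alike, and whether a fractional flow can then be rounded more efficiently.

The closest earlier results concern spanning tree congestion. Routing on a spanning tree is a USPR. With uniform capacities, it loses at most the size of the tree's largest fundamental cut. Löwenstein, Rautenbach and Regen [13] showed that this size can be kept to $O(n^{3/2})$, matching a lower bound of Ostrovskii [16]. Chandran, Cheung and Issac [7] refined the bound to $\Theta(\sqrt{|E|n})$ and attained it in polynomial time up to a logarithmic factor. Recent work [1, 12] approximates the best tree of a given graph. No single tree can overcome the $n^{3/2}$ lower bound, which already applies to one unit of demand between the ends of each edge.

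The structure of unique shortest path systems is studied by Ben-Ameur and Gourdin [2] and by Bodwin [5]. Exact and heuristic algorithms are discussed in [3].

Our main result, Theorem 5.1, lowers the exponent for simple undirected networks with uniform capacities from $3/2$ to $1+o(1)$. This is optimal for the comparison with fractional or unsplittable flows. We do not prove a matching hardness of approximation.

Section 2 fixes the notation, and Section 3 gives the lower bound. In Section 4 we introduce the local search and apply it to digraphs. We also show that it loses only a subpolynomial factor in node flow whenever some good fractional routing uses paths with polylogarithmically many nodes. In Section 5 we show that every simple undirected graph has a minor in which almost all traffic can be routed on such paths, with near-linear flow through each node. This gives the main theorem. Section 6 contains an observation on network design. Table 1 lists the congestion bounds.

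| Network | Earlier algorithms | This paper | Worst-case gap |
|---|---|---|---|
| undirected, uniform | $O(\sqrt{\lvert E\rvert n}\log n)$ | $n^{1+o(1)}$ | $\Omega(n)$ |
| undirected, capacity ratio $\rho=O(n)$ | $\min\{\lvert E\rvert,\,O(\rho\sqrt{\lvert E\rvert n}\log n)\}$ | $\rho\, n^{1+o(1)}$ | $\Omega(\rho n)$ |
| directed, uniform | $\lvert A\rvert$ | $O(\sqrt{\lvert A\rvert\Delta})$ | $\Omega(\Delta)$ |

*Table 1: Congestion of USPR relative to fractional routing.*

## 2 Routing problems and notation

All graphs and digraphs are simple and connected, although a digraph may contain antiparallel arcs. Paths are simple, and $|P|$ is the number of nodes of a path $P$. Statements about arcs also apply to undirected edges. Logarithms have base 2. The degree $\deg(v)$ counts all arcs incident with $v$. A function on nodes is extended to node sets by summation. A graph is $\kappa$-connected if it has more than $\kappa$ nodes and stays connected after deleting any set of fewer than $\kappa$ nodes.

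Each commodity $i\in K$ has distinct terminals $s_i,t_i$ and a demand $d_i>0$. We assume that an $(s_i,t_i)$-path exists. A *metric* assigns a positive integer $\lambda_a$ to each arc. It defines a USPR if every commodity has exactly one shortest path.

For any choice of paths $P_i$, the flow through an arc or a node is
$$f_a=\sum_{i:\,a\in P_i}d_i,\qquad f_v=\sum_{i:\,v\in P_i}d_i .$$
Thus $f_v$ includes the commodities that start or end at $v$.

> **Problem:** Min-Con-USPR
>
> **Instance:** A graph or digraph with capacities $c_a>0$, and commodities $K$ with distinct terminal pairs.
>
> **Solution:** A metric that defines a USPR.
>
> **Objective:** Minimize the congestion $\max_a f_a/c_a$.

We write $L^{USPR}$ for the optimum and $\rho=c_{\max}/c_{\min}$ for the capacity ratio. The capacities are *uniform* if $\rho=1$.

A *fractional routing* specifies a random $(s_i,t_i)$-path $Q_i$ for each commodity. Its flows are $x_a=\sum_i d_i\Pr[a\in Q_i]$ and $x_v=\sum_i d_i\Pr[v\in Q_i]$. A fractional routing of minimum congestion $L^{MCF}$ can be computed by linear programming. Since $L^{MCF}\le L^{USPR}$, a guarantee relative to $L^{MCF}$ is also an approximation ratio.

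## 3 Relation to multicommodity flow routing

Our lower bound is obtained by thinning out the example in [4, Proposition 3.1].

**Proposition 3.1** *For all integers $1\le\rho\le\alpha$, there are undirected and directed instances with $4\alpha+2$ nodes, maximum degree $2\alpha$, unit demands and capacity ratio $\rho$ that have an unsplittable routing of congestion 1, while $L^{USPR}\ge\rho\alpha$.*

**Proof.** Take nodes $s,t$ and $s_i,u_i,v_i,t_i$ for $i\in\mathbb Z_\alpha$. The arcs $s_is$, $su_i$, $v_it$ and $tt_i$ have capacity $\rho$. For every $i$ and $0\le l<\rho$, add an arc $u_iv_{i+l}$ of capacity 1 and a unit commodity from $s_i$ to $t_{i+l}$.

The paths $(s_i,s,u_i,v_{i+l},t,t_{i+l})$ have congestion 1. In a USPR, all $\rho\alpha$ commodities follow the same path from $s$ to $t$. This path contains an arc of capacity 1. ∎

## 4 Rounding flows to unique shortest paths

The results of this section hold for graphs and digraphs with at most $n$ nodes. Different commodities may have the same terminals.

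### 4.1 Counting meetings

The common nodes and arcs of two paths $P$ and $Q$ form a union of disjoint subpaths, which we call their *meetings*. The number of meetings is
$$m(P,Q)=|V(P)\cap V(Q)|-|A(P)\cap A(Q)|.$$
It is nonnegative, and it is positive if the paths share a node. Moreover, $m(P,P)=1$. If $P\ne Q$ have the same terminals, then $m(P,Q)\ge2$, because a single meeting containing both terminals would equal both paths.

The following algorithm takes integer demands, initial paths $P_i$ and an integer parameter $\eta\ge0$.

**Algorithm 4.1 ReduceMeetings**

1. Compute the flows $f$ of the current paths. For each arc $uv$, set
$$\ell_{uv}:=2\eta+f_u+f_v-2f_{uv}.$$
2. If some commodity $i$ has an $(s_i,t_i)$-path $P\ne P_i$ with $\ell(P)\le\ell(P_i)$, replace $P_i$ by $P$ and go to Step 1.
3. Return the metric $\lambda_a:=n\ell_a+1$.

Step 2 changes the path even in case of a tie. To prove termination, we use the potential
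$$\Psi=2\eta\sum_i d_i|P_i|+\sum_{i,j}d_id_j\,m(P_i,P_j).$$
Quadratic potentials are familiar from weighted congestion games [10]. Here it is the subtraction of common arcs in $m$ that forces uniqueness.

**Lemma 4.1** *Each replacement decreases $\Psi$. ReduceMeetings returns a metric for which the final paths are unique shortest paths. Its running time and the returned lengths are polynomial in $n$, $\eta$ and $\sum_i d_i$.*

**Proof.** The lengths $\ell$ are nonnegative because $f_{uv}\le\min\{f_u,f_v\}$. For a path $P$, define
$$\gamma(P):=\eta|P|+\sum_j d_j\,m(P,P_j)=\eta|P|+\sum_{v\in P}f_v-\sum_{a\in P}f_a. \tag{1}$$
Every $(s,t)$-path satisfies $\ell(P)=2\gamma(P)-2\eta-f_s-f_t$. Hence $\ell$ and $\gamma$ order the paths of a commodity in the same way.

Replacing $P_i$ by $P$ leaves the diagonal term $d_i^2$ of $\Psi$ unchanged. With $\gamma$ evaluated before the replacement, the change in $\Psi$ is therefore
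$$2d_i\bigl(\gamma(P)-\gamma(P_i)\bigr)-2d_i^2\bigl(m(P,P_i)-1\bigr)\le-2d_i^2 .$$
Since $0\le\Psi\le2\eta n\sum_i d_i+n(\sum_i d_i)^2$, the number of replacements is polynomial. Every $(s_i,t_i)$-path other than $P_i$ misses an arc of $P_i$. Step 2 thus needs one shortest path computation for each commodity and each arc of its path.

At termination, every alternative path $P$ for commodity $i$ has $\ell(P)\ge\ell(P_i)+1$. This implies $\lambda(P)>\lambda(P_i)$. ∎

General demands are handled by rounding. For $\delta>0$, replace $d_i$ by $d_i'=\lceil d_i/\delta\rceil$. For any fixed routing, the flows of the original and the rounded demands satisfy
$$x'_v\le x_v/\delta+|K|\qquad\text{and}\qquad f_v\le\delta f'_v. \tag{2}$$

### 4.2 General digraphs

**Theorem 4.2** *Given a fractional routing with node flows $x_v$, one can compute in polynomial time a USPR with*
$$\max_v f_v\le2\|x\|,\qquad\text{where }\ \|x\|=\Bigl(\sum_v x_v^2\Bigr)^{1/2}.$$

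**Proof.** Round the demands with $\delta=d_{\max}/(n|K|)$, so that they become polynomially bounded. By (2), $\delta\|x'\|\le\|x\|+d_{\max}\le2\|x\|$.

Let $\eta=0$, and draw the initial paths $Q_i$ independently from the fractional routing. If the paths $\tilde Q_j$ are an independent second sample, then
$$\mathbb E\,\Psi\le\sum_{i,j}d_i'd_j'\,\mathbb E\,|V(Q_i)\cap V(\tilde Q_j)|=\|x'\|^2 .$$
For the terms with $i=j$, we used that both paths contain $s_i$. The method of conditional expectations finds initial paths with $\Psi\le\|x'\|^2$.

Now run ReduceMeetings. Any two paths through a node $v$ meet, so at termination $(f'_v)^2\le\Psi\le\|x'\|^2$. The claim follows from (2). ∎

**Corollary 4.3** *In a digraph of maximum degree $\Delta$, a USPR of congestion at most $2\rho\sqrt{2|A|\Delta}\cdot L^{MCF}$ can be computed in polynomial time. In particular, Min-Con-USPR with uniform capacities is approximable within $O(n^{3/2})$, and within $O(\sqrt n)$ if the degrees are bounded.*

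**Proof.** An optimal fractional routing has $x_v\le\deg(v)\,c_{\max}L^{MCF}$, and $\sum_v\deg(v)^2\le2|A|\Delta$. The flow on an arc is at most the flow through either of its ends. ∎

### 4.3 Flows on paths with few nodes

A much stronger bound holds if some good fractional routing uses paths with few nodes. These paths need not be shortest for any metric. The proof shows that the traffic above a cost threshold shrinks geometrically as the threshold rises. Czumaj and Vöcking [9] use an argument of this kind for selfish load balancing.

**Theorem 4.4** *Let $2\le h\le n$. Suppose that some fractional routing uses only paths with at most $h$ nodes and has all node flows at most $X$. Given $h$ and $X$, one can compute in polynomial time a USPR with*
$$\max_v f_v\le X\cdot2^{O(\sqrt{\log n\log h})}.$$
*Its lengths are polynomial in $n$ and $|K|$.*

**Proof.** Round the demands with $\delta=X/|K|$. By (2), at the cost of a factor 2 we may assume that $X=2|K|$ and that the demands are integers of size at most $|K|$. Put
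$$\beta=2^{\lceil\sqrt{\log n\log h}\,\rceil}\le2n,\qquad \eta=2\beta X,$$
and run ReduceMeetings from arbitrary initial paths. Lemma 4.1 bounds the running time and the lengths.

Let $\gamma_i=\gamma(P_i)$ at termination. By (1), we have $\gamma_i\ge\eta|P_i|$, and $\gamma_i\ge f_v$ for every $v\in P_i$. Since $P_i$ minimizes $\gamma$, comparison with the random path $Q_i$ of the fractional routing gives
$$\gamma_i\le\eta h+\mathbb E\sum_{v\in Q_i}f_v. \tag{3}$$

For $\tau\ge0$, let $\Gamma(\tau)=\sum_{i:\,\gamma_i\ge\tau}d_i\gamma_i$. A commodity that visits a node with flow at least $\tau$ has $\gamma_i\ge\tau$. Therefore
$$\sum_{v:\,f_v\ge\tau}f_v\;\le\sum_{i:\,\gamma_i\ge\tau}d_i|P_i|\;\le\;\Gamma(\tau)/\eta. \tag{4}$$
The total demand is at most $nX$. Multiplying (3) by $d_i$, summing, and applying (4) yields $\Gamma(0)\le\eta hnX+X\Gamma(0)/\eta$. Hence $\Gamma(0)\le2\eta hnX$.

Now let $\tau\ge\tau_0:=4\eta h$, and consider a commodity with $\gamma_i\ge\tau$. The term $\eta h$ in (3) is at most $\gamma_i/4$. The nodes with $f_v<\tau/(4h)$ also contribute at most $\gamma_i/4$. Thus
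$$\gamma_i\le2\,\mathbb E\sum_{v\in Q_i:\ f_v\ge\tau/(4h)}f_v .$$
Multiply by $d_i$ and sum over these commodities. Using $x_v\le X$ and (4), we obtain
$$\Gamma(\tau)\le\frac{2X}{\eta}\,\Gamma\!\left(\frac{\tau}{4h}\right)=\frac1\beta\,\Gamma\!\left(\frac{\tau}{4h}\right).$$

Set $r=\lceil\log n/\log\beta\rceil$ and $\tau^*=\tau_0(4h)^r$. Then
$$\Gamma(\tau^*)\le\Gamma(0)/n\le2\eta hX<(\tau^*)^2.$$
A node with $f_v\ge\tau^*$ would force $\Gamma(\tau^*)\ge(\tau^*)^2$. All node flows are therefore smaller than
$$\tau^*=8\beta h(4h)^rX=X\cdot2^{O(\sqrt{\log n\log h})}.\qquad∎$$

## 5 Approximation in undirected graphs

**Theorem 5.1** *Given an instance of Min-Con-USPR on a simple undirected graph with $n$ nodes and capacity ratio $\rho$, one can compute in expected polynomial time a USPR of congestion at most*
$$\rho\, n\cdot2^{O(\sqrt{\log n\log\log n})}\cdot L^{MCF}.$$
*The lengths are integers bounded by a polynomial in $n$. The same holds for bidirected digraphs.*

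Let $G=(V,E)$ be the graph. Divide all demands by $c_{\max}L^{MCF}$, so that they can be routed fractionally with at most one unit on each edge. We use only two consequences of this normalization.

* **(D1)** The commodities with a terminal at $v$ have total demand at most $\deg(v)$.
* **(D2)** The commodities separated by a partition of $V$ have total demand at most the number of edges between its parts.

It suffices to find a USPR with all node flows at most $n\cdot2^{O(\sqrt{\log n\log\log n})}$. The total demand is at most $|E|$, so we may assume that $n$ is large.

Our plan is to contract disjoint paths of $G$ so that Theorem 4.4 applies with $h=O(\log n)$ and near-linear $X$. A contracted path receives both transit traffic and the traffic of all terminals on it. We therefore need many disjoint paths, each of small total degree.

### 5.1 Nested highly connected parts

Let $J=\lceil\log n\rceil$. We begin by splitting along small separators, in the manner of Mader [14]. The distinction between small separators and high connectivity also underlies [7].

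**Lemma 5.2** *One can compute in polynomial time successively finer partitions $\mathcal V_0=\{V\},\mathcal V_1,\dots,\mathcal V_J$ of $V$ with the following properties.*

1. *Each part of $\mathcal V_j$ is a singleton or induces a $2^j$-connected graph.*
2. *The set $E_j$ of edges between different parts of $\mathcal V_j$ has size at most $2^jn\log n$.*

**Proof.** To construct $\mathcal V_j$, start from $\mathcal V_{j-1}$. Suppose that a part $W$ violates the first property. Then there is a set $U\subset W$ with $1\le|U|\le|W|/2$ that has fewer than $2^j$ neighbors in $W\setminus U$. If $|W|\le2^j$, take a single node. Otherwise, delete a separator of size less than $2^j$ and take a smallest component.

Replace $W$ by $U$ and $W\setminus U$, and repeat. As $G$ is simple, this split cuts at most $2^j|U|$ edges. Charge $2^j$ to each node of $U$. Whenever a node is charged, the size of its part is at least halved. Each node is thus charged at most $\log n$ times over all levels. ∎

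All parts of $\mathcal V_J$ are singletons. We call a part *proper* if it is not a singleton. The *level* of a commodity is the largest $j$ for which its terminals lie in a common part of $\mathcal V_j$. By (D2), the commodities of level at most $j$ have total demand at most $|E_{j+1}|$. We will spread those of level $j$ over almost $2^j$ disjoint trees in each part.

### 5.2 Disjoint connected dominating sets

A set $T\subseteq W$ is a *connected dominating set* of $W$ if $G[T]$ is connected and each node of $W\setminus T$ has a neighbor in $T$. We need such sets for the parts on all sufficiently high levels, and they must be disjoint across levels. We use the following result.

**Theorem 5.3 (Censor-Hillel, Ghaffari and Kuhn [6, Theorem 1.4])** *If the nodes of a $\kappa$-connected graph on $n'$ nodes are sampled independently with probability $p$, then with high probability the sample induces a graph of vertex connectivity $\Omega(\kappa p^2/\log^3n')$.*

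We only need success probability $3/4$, for large $n'$ and large $\kappa p^2/\log^3 n'$.

Call $S\subseteq W$ *$\kappa$-rich* if $G[S]$ is $\kappa$-connected and every node of $W$ has at least $\kappa$ neighbors in $S$. Every superset of a $\kappa$-rich set within $W$ is again $\kappa$-rich.

The next lemma adapts the layering and connector argument of [6]. We include a proof because our sets must dominate all of $W$ while using only prescribed nodes.

**Lemma 5.4** *Let $R=128J$ and $q\ge1$, and let $S_0,\dots,S_R\subseteq W$ be disjoint $4qJ$-rich sets. In expected polynomial time, one can find $q$ disjoint connected dominating sets of $W$ inside $S_0\cup\dots\cup S_R$.*

**Proof.** Color the nodes of $S_0$ independently and uniformly with $q$ colors. With probability at least $1-nqe^{-4J}\ge1-n^{-2}$, every color class dominates $W$. Assume that this happens. Adding nodes to a class then never creates a new component. In round $l=1,\dots,R$, we color nodes of $S_l$ in order to merge components.

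*Connectors.* Let $U$ be a component of a disconnected color class $T$. The graph $G[S_l\cup T]$ is $4qJ$-connected. By Menger's theorem, it contains $r:=\lceil q/2\rceil$ paths from $U$ to $T\setminus U$ whose interiors are nonempty, disjoint, and contained in $S_l$.

On each path, let $w$ be the first interior node with a neighbor in $T\setminus U$. If $w$ also has a neighbor in $U$, call $(w)$ a *connector* of $U$. Otherwise, the predecessor $v$ of $w$ is an interior node with no neighbor in $T\setminus U$. By domination, $v$ has a neighbor in $U$. In this case, call $(v,w)$ a connector of $U$ with *start* $v$.

This gives $r$ disjoint connectors for each component of each disconnected class. For a fixed color, a node is the start of at most one connector, since a start is adjacent to only one component of that color.

*Coloring.* Independently, leave each node of $S_l$ blank with probability $1/2$, and otherwise give it a uniformly random color. A connector is *ready* if its node $w$ has received the color of its component and its start, if there is one, is blank. Then give each blank node that is the start of exactly one ready connector the color of that connector. A ready connector *succeeds* if all its nodes now have its color.

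A connector is ready with probability $1/(2q)$ or $1/(4q)$. Given that $(v,w)$ is ready, each of the at most $q-1$ other connectors with start $v$ is ready with probability at most $1/(2q)$. Hence each connector succeeds with probability at least $1/(8q)$. Two connectors of the same component are disjoint, so both succeed with probability at most $1/(4q^2)$. By inclusion–exclusion, $U$ is joined to another component with probability at least
$$\frac r{8q}-\binom r2\frac1{4q^2}=\frac r{8q}\left(1-\frac{r-1}q\right)\ge\frac1{32}.$$

*Progress.* Let $M\le n$ be the total number of components of all classes, minus $q$. The decrease in $M$ is at least half the number of components that are joined to another one. Each round therefore multiplies the expectation of $M$ by at most $1-1/64$. After $R$ rounds, $\Pr[M>0]\le ne^{-2J}\le1/n$. We repeat the construction if it fails. ∎

Fix $\sigma=C\log^{10}n$ for a sufficiently large constant $C$, and put $q_j=\lfloor2^j/\sigma\rfloor$. If $j<J$ and $q_j\ge1$, Lemma 5.2 gives
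$$|E_{j+1}|/q_j\le4\sigma n\log n. \tag{5}$$
Let $\deg_j(v)$ be the number of edges of $E_{j+1}$ incident with $v$.

**Lemma 5.5** *In expected polynomial time, one can find a connected dominating set $T_{j,W,k}$ of $W$ for every $j<J$, every proper part $W\in\mathcal V_j$ and every $1\le k\le q_j$. All these sets are pairwise disjoint, and for all $j$ and $k\le q_j$,*
$$\sum_{W}\deg_j(T_{j,W,k})\le8\sigma n\log n. \tag{6}$$

**Proof.** Give each node an independent uniform label $(j,l)$ with $0\le j<J$ and $0\le l\le R$. There are $N=J(R+1)=O(\log^2n)$ labels.

Fix a label $(j,l)$ with $q_j\ge1$ and a proper part $W\in\mathcal V_j$. Consider first a sample of $W$ at rate $p=1/(3JN)$. Since $|W|>\sigma$, Theorem 5.3 gives it connectivity $\Omega(2^j/\log^9n)$ with probability at least $3/4$. By the Chernoff bound, with probability at least $3/4$ every node of $W$ has at least $2^jp/2$ sampled neighbors. For large $C$, the sample is therefore $8q_jJ$-rich with probability at least $1/2$.

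The union of $3J$ independent such samples is a sample at rate at most $1/N$. It can be coupled to lie inside the set of nodes of $W$ with label $(j,l)$. This set is thus $8q_jJ$-rich with probability at least $1-2^{-3J}\ge1-n^{-3}$. A union bound covers all the at most $nN$ choices of $j$, $l$ and $W$. Richness can be tested in polynomial time, and we relabel if necessary.

For each $j$ and $W$, Lemma 5.4 now yields $2q_j$ disjoint connected dominating sets of $W$ that use only labels $(j,\cdot)$. Sets from different levels have different labels, and sets from different parts of one level are clearly disjoint. For each $j$ and $W$, keep the $q_j$ sets with the smallest value of $\deg_j$. Each has $\deg_j(T)\le\deg_j(W)/q_j$. Summing over $W$ gives at most $2|E_{j+1}|/q_j$, and (6) follows from (5). ∎

### 5.3 Paths of small total degree

Let $C_k$ be the union of all sets $T_{j,W,k}$ with last index $k$. The classes $C_k$ are disjoint. Put
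$$B=J(8\sigma n\log n+2n)+2n=O(n\log^{12}n).$$
A path inside a single set $T_{j,W,k}$ may contain many nodes of high degree. We avoid them by crossing each dense subpart through its own dominating set with the same index $k$.

**Lemma 5.6** *Let $1\le k\le q_j$ and $W\in\mathcal V_j$. Any two nodes $a,b\in C_k\cap W$ are joined by a path in $G[C_k\cap W]$ whose nodes have total degree at most $B$ in $G$.*

**Proof.** Define $\omega_j(W)=0$ for singleton parts. For proper parts, define
$$\omega_j(W)=\deg_j(T_{j,W,k})+2|W|+\sum_{W'\in\mathcal V_{j+1},\ W'\subseteq W}\omega_{j+1}(W').$$
This is well defined because $q_{j+1}\ge q_j$. Unfolding the recursion and using (6) on each level gives $\omega_j(W)\le B-2n$.

We show by downward induction on $j$ that there is an $(a,b)$-walk in $G[C_k\cap W]$ whose set of nodes other than $a$ and $b$ has total degree at most $\omega_j(W)$. This proves the lemma. The claim is trivial for singletons, and hence for $j=J$.

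Let $W$ be proper and $T=T_{j,W,k}$. Choose $a',b'\in T$ equal or adjacent to $a$ and $b$, respectively. In the connected graph $G[T]$, identify all nodes that lie in the same part of $\mathcal V_{j+1}$. Take a path from the image of $a'$ to the image of $b'$. It gives distinct parts $W_1,\dots,W_r\in\mathcal V_{j+1}$ and nodes $a_l,b_l\in T\cap W_l$ such that
$$a_1=a',\qquad b_r=b',\qquad b_la_{l+1}\in E\quad(1\le l<r).$$
Join $a_l$ to $b_l$ inside $C_k\cap W_l$ by induction, and concatenate.

Since $G$ is simple, each $v\in W_l$ has $\deg(v)\le\deg_j(v)+|W_l|$. The set of all nodes $a_l,b_l$ therefore has total degree at most $\deg_j(T)+2|W|$. The other nodes of the inserted walks contribute at most $\sum_l\omega_{j+1}(W_l)$. ∎

For each nonempty class $C_k$, let $j(k)$ be the least $j$ with $q_j\ge k$. For each proper part $W\in\mathcal V_{j(k)}$, choose a root in $C_k\cap W$. Compute a shortest path tree of $G[C_k\cap W]$ from this root, using the degrees in $G$ as node weights. These trees are disjoint and cover $C_k$. By Lemma 5.6, every path from a root has total degree at most $B$.

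Apply the heavy path decomposition [17] to each tree. That is, link each inner node to a child with a largest subtree. This partitions the nodes of the tree into downward paths, which we call *strands*. Any path in the tree meets at most $2\log n+1$ strands. Each node outside all classes $C_k$ forms a strand by itself. Every strand has total degree at most $B$.

Let $H$ be the simple graph obtained from $G$ by contracting all strands. It does not depend on the demands. Call a commodity *exceptional* if its level $j$ has $q_j=0$. Among the remaining commodities, call those with both terminals on one strand *internal*, and all others *regular*. Regular commodities define commodities in $H$.

**Lemma 5.7** *The exceptional commodities have total demand at most $B$. The regular commodities have a fractional routing in $H$ with at most $2\log n+3$ nodes on each path and flow at most $2B$ through each node.*

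**Proof.** An exceptional commodity has a level $j$ with $2^j<\sigma$. By (D2) and Lemma 5.2, their total demand is at most $2\sigma n\log n\le B$.

Consider a regular commodity of level $j$ with both terminals in $W\in\mathcal V_j$. Choose $k\in\{1,\dots,q_j\}$ uniformly. Each terminal is equal or adjacent to a node of $T_{j,W,k}$. These two nodes lie in the same tree of class $C_k$, because $j\ge j(k)$. Join them through this tree. The image of the resulting walk in $H$ contains a path between the terminal strands. This path has at most $2\log n+3$ nodes, and its inner nodes are strands in $C_k$.

Fix a strand. By (D1), the commodities with a terminal on it contribute at most $B$ to its flow. It is an inner node of a path only if its class is the chosen one. By (D2) and (5), these paths contribute at most
$$\sum_{j<J:\ q_j\ge1}\frac{|E_{j+1}|}{q_j}\le4J\sigma n\log n\le B.\qquad∎$$

### 5.4 The algorithm

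**Algorithm 5.1 ContractAndReroute**

1. Normalize the demands. Compute the strands and the graph $H$.
2. Apply Theorem 4.4 to the regular commodities in $H$, with $X=\lceil 2B\rceil$ and $h=2J+3$. Let $\lambda^H$ be the resulting metric. If there are no regular commodities, use unit lengths.
3. For each edge of $H$, choose one corresponding edge of $G$ as its representative. Define $\lambda'$ to be $0$ on the edges of strands, equal to $\lambda^H$ on the representatives, and $1+\sum_e\lambda^H_e$ on all other edges.
4. Draw independent uniform integers $\xi_e\in\{1,\dots,n^4\}$ and set $\lambda_e:=n^5\lambda'_e+\xi_e$. Repeat this step until all shortest paths are unique. Return $\lambda$.

**Proof of Theorem 5.1.** The isolation lemma [15] states that, under independent uniform weights from $\{1,\dots,M\}$, a nonempty family of subsets of $E$ has a unique lightest member with probability at least $1-|E|/M$. Every path has $\xi$-length less than $n^5$, so every $\lambda$-shortest path is $\lambda'$-shortest. Apply the isolation lemma to the $\lambda'$-shortest paths of each node pair. Each attempt in Step 4 then fails with probability at most $\binom n2|E|/n^4\le1/4$.

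The algorithm thus runs in expected polynomial time and returns a USPR. Since $|K|\le n^2$, its lengths are polynomial in $n$.

Every path in $H$ lifts to a path in $G$ of the same $\lambda'$-length. Consequently, the shortest path of a regular commodity uses only strand edges and representatives, and its image is a shortest walk in $H$. The lengths $\lambda^H$ are positive, so this walk is the commodity's unique shortest path in $H$. An internal commodity has $\lambda'$-distance zero and stays on its strand.

Now fix a node $v$. The flow of regular commodities through $v$ is at most the flow through its strand in $H$, which is bounded by Theorem 4.4 and Lemma 5.7. Internal commodities contribute at most $B$ by (D1). Exceptional commodities contribute at most $B$ by Lemma 5.7. Hence
$$f_v\le B\cdot2^{O(\sqrt{\log n\log\log n})}+2B=n\cdot2^{O(\sqrt{\log n\log\log n})}.$$
Undoing the normalization and dividing by $c_{\min}$ gives the stated congestion.

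For a bidirected digraph, apply the algorithm to the underlying graph and give both directions of a link the same length. The fractional flow on an underlying edge is at most $2c_{\max}L^{MCF}$, so only a factor 2 is lost. ∎

Theorem 5.1 and Proposition 3.1, padded with pendant nodes, determine the worst case.

**Corollary 5.8** *Let $1\le\rho\le n$. Among simple undirected instances with $n$ nodes and capacity ratio at most $\rho$, the worst-case value of $L^{USPR}/L^{MCF}$ lies between $\Omega(\rho n)$ and $\rho\,n^{1+o(1)}$. The same bounds hold for the comparison with optimal unsplittable flow routing.*

## 6 The capacitated network design problem

In Cap-USPR, each edge also has a cost $w_e\ge0$. The task is to find a USPR that minimizes $\sum_e w_e\lceil f_e/c_e\rceil$. Bley [4] asked for an algorithm with a reasonable guarantee, noting that buy-at-bulk algorithms need not return a USPR. This difficulty disappears if one keeps the network they buy and recomputes the routes.

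In the two-metric form of non-uniform buy-at-bulk network design, one chooses $F\subseteq E$ to minimize
$$\Phi(F)=w(F)+\sum_i d_i\operatorname{dist}_F(s_i,t_i).$$
We measure the distances in $(V,F)$ with the edge lengths $w_e/c_e$.

**Proposition 6.1** *An $\alpha$-approximation for the two-metric problem yields a $2\alpha$-approximation for Cap-USPR, for arbitrary capacities.*

**Proof.** Let $F^*$ be the set of edges used by an optimal USPR, and let $\mathrm{OPT}$ be its cost. Both $w(F^*)$ and $\sum_e w_ef_e/c_e$ are at most $\mathrm{OPT}$. Hence $\Phi(F^*)\le2\,\mathrm{OPT}$.

Given a feasible set $F$, scale the lengths $w_e/c_e$ to integers. Make each edge outside $F$ longer than all of $F$ together. Multiply all lengths by $2^{|E|}$ and add the distinct values $2^0,\dots,2^{|E|-1}$. This defines a USPR along shortest paths of $(V,F)$. Its cost is at most $\sum_{e\in F}w_e(1+f_e/c_e)=\Phi(F)$. ∎

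In undirected graphs, the algorithm of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [8] has $\alpha=O(\log^4|K|)$. A recent preprint of Gholami and Hajiaghayi [11] gives $\alpha=O(\log|K|)$. These ratios therefore carry over to undirected Cap-USPR.

## 7 Concluding remarks

In simple undirected networks with capacity ratio $\rho\le n$, the worst-case cost of routing on unique shortest paths is $\rho\,n^{1+o(1)}$, and lengths within this bound can be computed efficiently. Up to a subpolynomial factor, the worst case is the elementary one in which all commodities must pass the same two nodes of high degree.

Three questions remain open for uniform capacities.

1. For general digraphs, our bounds on the gap are $\Omega(n)$ and $O(n^{3/2})$. The contraction in Section 5 does not extend to them.
2. Proposition 3.1 limits only guarantees relative to fractional or unsplittable flows. A stronger relaxation might give a sublinear approximation ratio.
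3. For bounded degrees, we have not been able to improve on $O(\sqrt n)$, and we know no polynomial lower bound on the gap.

## References

[1] S. Atalig, M. Chrobak, P. Kolman, and H. R. Tiwary, *Sublinear approximations for spanning tree congestion*, arXiv:2611.06209, 2026.

[2] W. Ben-Ameur and E. Gourdin, *Internet routing and related topology issues*, SIAM Journal on Discrete Mathematics **17** (2003), 18–49.

[3] A. Benhamiche and M. Chopin, *Toward scalable algorithms for the unsplittable shortest path routing problem*, arXiv:2006.04324, 2020.

[4] A. Bley, *Approximability of unsplittable shortest path routing problems*, ZIB-Report 06-02, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 2006.

[5] G. Bodwin, *On the structure of unique shortest paths in graphs*, Proceedings of SODA 2019.

[6] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, *A new perspective on vertex connectivity*, Proceedings of SODA 2014. Theorem numbers refer to arXiv:1304.4553.

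[7] L. S. Chandran, Y. K. Cheung, and D. Issac, *Spanning tree congestion and computation of generalized Győri-Lovász partition*, Proceedings of ICALP 2018; arXiv:1802.07632.

[8] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour, *Approximation algorithms for nonuniform buy-at-bulk network design*, SIAM Journal on Computing **39** (2010), 1772–1798.

[9] A. Czumaj and B. Vöcking, *Tight bounds for worst-case equilibria*, ACM Transactions on Algorithms **3** (2007).

[10] D. Fotakis, S. Kontogiannis, and P. Spirakis, *Selfish unsplittable flows*, Theoretical Computer Science **348** (2005), 226–239.

[11] I. Gholami and M. T. Hajiaghayi, *Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap*, arXiv:2611.06894, 2026.

[12] D. E. Hershkowitz and R. Z. Huang, *Flows in high degree places: Sublinear spanning tree congestion*, arXiv:2611.12827, 2026.

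[13] C. Löwenstein, D. Rautenbach, and F. Regen, *On spanning tree congestion*, Discrete Mathematics **309** (2009), 4653–4655.

[14] W. Mader, *Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte*, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg **37** (1972), 86–97.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica **7** (1987), 105–113.

[16] M. I. Ostrovskii, *Minimal congestion trees*, Discrete Mathematics **285** (2004), 219–226.

[17] D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, Journal of Computer and System Sciences **26** (1983), 362–391.
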